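# How Many Voters Make Representation Likely? Tight Bounds for Committee Voting in the Lottery Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lottery model of approval-based committee voting, each of $n$ voters independently draws a ballot from a known distribution, and $k$ of $m$ candidates must be selected before the draw. We determine how many voters guarantee that some committee satisfies justified representation (JR) with probability at least $1-\delta$. For $m>k\ge 25$ and $\delta\le 1/4$, the answer is
$$\Theta\Big(k^3\Big(\frac{\log m}{\log k}+\log\frac1\delta\Big)\Big).$$
The same bound holds for PJR, EJR and EJR+, and a randomized polynomial-time algorithm attains it. Maximizing an expected score does not attain it: with $\Theta(k^3\log m)$ voters and $m\ge 2k$, the committee with the highest expected PAV score may satisfy JR with probability only $m^{-\Omega(1)}$.

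**Keywords:** Committee voting, Uncertain preferences, Justified representation

## 1 Introduction

In approval-based committee (ABC) voting, a committee of $k$ candidates is chosen from the voters' approval ballots. A basic requirement is *justified representation (JR)* [2]: no group of $n/k$ voters with a commonly approved candidate should be left entirely unrepresented. When the ballots are known, JR and its strengthenings PJR, EJR and EJR+ can always be satisfied.

Aziz, Kagita, Rastegari and Suzuki [1] consider a planner who knows only a probability distribution over the ballots. Their central problem, MaxJR, asks for the committee most likely to satisfy JR. They prove that it is NP-hard and suggest looking for approximation algorithms. Whatever algorithm is used, its guarantee is limited by the value of the optimum, and even the best committee may be unlikely to satisfy JR.

We determine this limit in their *Lottery model*, where voters are independent but a voter's approvals of different candidates may be correlated. In a large electorate the realized profile is close to the expected one, so representation should become likely. We ask how large the electorate must be.

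Known tools give a first answer. Proportional Approval Voting (PAV), applied to the expected profile, leaves every candidate with at most $n/(k+1)$ unrepresented supporters in expectation. A Chernoff bound and a union bound over candidates then show that $O(k^3\log(m/\delta))$ voters suffice for failure probability $\delta$. For constant $\delta$ this turns out to be tight for PAV, but the best committee needs a factor of $\log k$ fewer voters.

**Contributions.** We construct instances with $\Theta(k^3\log m/\log k)$ identically distributed voters in which no committee satisfies JR with probability above $1/2$. We then show that these instances are extremal up to a constant factor. Once $n$ exceeds a sufficiently large constant multiple of $k^3\log m/\log k$, every instance has a committee that satisfies EJR+ with probability at least $1-2e^{-n/(40k^3)}$. Such a committee can be found in randomized polynomial time, and the exponent $n/k^3$ is also optimal up to a constant. In particular, for polynomially many candidates and constant $\delta$, the threshold is $\Theta(k^3)$ with no logarithmic factor. Table 1 collects the results.

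The main step is a lemma about packings. Suppose that $r$ nearly disjoint sets, taken from a family of $m$ sets, nearly fill the available space. We show that they can be rearranged so that the sets fitting into a vacancy fluctuate by a factor of order $\sqrt{\log r}$ less than the union bound allows.

| Committee | Instance | Number of voters | Probability of the axiom | Result |
|---|---|---|---|---|
| any | worst case, $m\ge3(k+9)$ | $\Theta(k^3\log m/\log k)$ | JR: at most $1/2$ | T. 1 |
| any | worst case | any multiple of $k$ | JR: at most $1-Q(\sqrt{n/k^3})$ | T. 2 |
| highest expected PAV score | worst case, $m\ge 2k$ | $\Theta(k^3\log m)$ | JR: at most $m^{-\Omega(1)}$ | T. 3 |
| our algorithm | every | $\ge c_0k^3\log m/\log k$ | EJR+: at least $1-2e^{-n/(40k^3)}$ | T. 4 |

*Table 1. Results for the Lottery model with $m>k\ge25$. Here $Q$ is the standard normal upper tail and $c_0$ is an absolute constant.*

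## 2 Related Work

JR and EJR are due to Aziz et al. [2], PJR to Sánchez-Fernández et al. [14], and EJR+ to Brill and Peters [6]. Imber et al. [10] study possible and necessary JR under incomplete ballots. The probabilistic models we use come from [1], and a follow-up paper [4] studies welfare maximization in them.

Besides [1], the closest work is that of Kehne [12], who asks how many ballots must be sampled from an unknown population to find a committee that is proportional for the population. Kehne proves an upper bound of $\tilde O(k^4\log(m/\delta))$ for EJR+ and a lower bound of $\Omega(k^3)$ for JR. Our question runs in the opposite direction: the distribution is known, and the committee must be proportional for the sample. Our lower bounds therefore concern the existence of a good committee, and hold against a fully informed planner. Kehne's lower bound uses partition instances, as does our Theorem 2.

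Both questions depend on the gap between $n/k$ and $n/(k+1)$. This gap also underlies the query algorithms of Halpern et al. [9] and the robustness result of Kraiczy and Elkind [13]. Elkind et al. [8] and Xia [17] study the likelihood of representation axioms when identically distributed voters approve candidates independently. We allow arbitrary lotteries and track the dependence on $k$ and $m$.

Our algorithm borrows two ideas. It treats the representation levels in decreasing order, like the Greedy Justified Candidate Rule [6], and it uses an averaging argument over swaps, like local-search PAV [3]. The random signs in Section 5 are inspired by symmetrization. Lemma 1(b) is a standard bound on selection bias (see, e.g., [15]).

## 3 Preliminaries

Logarithms are natural unless a base is shown, and $x^+=\max(x,0)$. There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $k$ with $2\le k<m$. A *profile* $(A_1,\dots,A_n)$ assigns a ballot $A_i\subseteq C$ to each voter. A *committee* is a set of $k$ candidates.

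For $G\subseteq C$, $c\notin G$ and an integer $\ell$, let $E_\ell(c,G)$ be the set of ballots $A$ with $c\in A$ and $|A\cap G|<\ell$. Put
$$M_\ell(G)=\max_{c\notin G}\,\big|\{i: A_i\in E_\ell(c,G)\}\big|,$$
with $M_\ell(C)=0$. Enlarging $G$ cannot increase $M_\ell(G)$.

**Definition 1 (JR and EJR+).** A committee $W$ satisfies *JR* if $M_1(W)<n/k$. It satisfies *EJR+* if $M_\ell(W)<\ell n/k$ for all $\ell\in\{1,\dots,k\}$.

**Definition 2 (PJR and EJR).** A group is *$\ell$-cohesive* if it has at least $\ell n/k$ voters and at least $\ell$ commonly approved candidates. A committee satisfies *PJR* if, for every $\ell$, each such group approves at least $\ell$ of its members in total. It satisfies *EJR* if each such group contains a voter who approves at least $\ell$ members.

We use only the implications EJR+ $\Rightarrow$ EJR $\Rightarrow$ PJR $\Rightarrow$ JR [6].

### 3.1 Uncertain Preference Models

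In the **Lottery model** [1], voter $i$ draws $A_i$ from an explicitly listed distribution $\Delta_i$, independently of the other voters. We count such a draw as a polynomial-time operation.

Some assumption such as independence is needed. In the **Joint Probability model** of [1], all voters may approve the same single, uniformly random candidate. Every committee then satisfies JR with probability $k/m$, whatever $n$ is.

The **Candidate-Probability** and **3VA** models of [1] describe special lotteries. Our existence result applies to them, but we claim tightness and polynomial running time only for the Lottery model.

### 3.2 Computational Problems

For an axiom $X$, the problem Max$X$ asks for a committee with the highest probability of satisfying $X$. We study when its optimum is guaranteed to be close to one.

**Definition 3.** $N_X(k,m,\delta)$ is the least $N$ such that every Lottery instance with committee size $k$, $m$ candidates and at least $N$ voters has a committee satisfying $X$ with probability at least $1-\delta$.

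### 3.3 Probabilistic Tools

Let $\Omega$ be the set of ballots listed in the input. For $f:\Omega\to\mathbb R$, define
$$\mu(f)=\sum_i\mathbb E f(A_i),\qquad Z(f)=\sum_i f(A_i)-\mu(f).$$
We identify a set of ballots with its indicator function. Thus the *mass* $\mu(F)$ is the expected number of ballots in $F$, and $Z(F)$ is the deviation from it.

**Lemma 1.** *(a) If $|\lambda f|\le1$, then $\mathbb E\exp(\lambda Z(f)-\lambda^2\mu(f^2))\le1$.*

*(b) Let $\lambda>0$, and fix at most $\nu$ functions $f$ with $|\lambda f|\le 1$. If $f^*$ is chosen among them, possibly depending on the profile, then*
$$\mathbb E\big[Z(f^*)-\lambda\mu((f^*)^2)\big]\le(\log\nu)/\lambda .$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence $\mathbb Ee^{\lambda f(A_i)}\le\exp(\lambda\mathbb Ef(A_i)+\lambda^2\mathbb Ef(A_i)^2)$, and multiplying over voters gives (a). If random variables $X_1,\dots,X_\nu$ satisfy $\mathbb Ee^{X_j}\le1$, Jensen's inequality gives $\mathbb E\max_jX_j\le\log\sum_j\mathbb Ee^{X_j}\le\log\nu$. So (a) implies (b). ∎

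We also use three published results.

- **(F1)** Let $Q$ be the standard normal upper tail. If $p\le1/4$ and $j$ is an integer with $np\le j\le n(1-p)$, then $\Pr[\mathrm{Bin}(n,p)\ge j]\ge Q\big((j-np)/\sqrt{np(1-p)}\big)$ [16].
- **(F2)** Increasing functions of distinct coordinates of a multinomial vector are negatively associated [11]. A sum $X$ of $\nu$ negatively associated indicators satisfies $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/\nu}$ for $t\ge0$ [7].
- **(F3)** Let $M\ge0$ be a function of independent variables. Suppose there are functions $M^{(i)}$, not depending on the $i$th variable, with $0\le M-M^{(i)}\le1$ and $\sum_i(M-M^{(i)})\le M$. Then $\Pr[M\ge\mathbb EM+t]\le\exp(-t^2/(2\mathbb EM+2t/3))$ for $t>0$ [5].

## 4 Unlikely JR

This section gives the lower bounds. In each instance, all voters draw a *type* from the same distribution, and the type determines the ballot. Unapproved candidates are added as needed to reach exactly $m$.

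**Lemma 2.** *Let $k\ge25$, $s\ge1$, $j=\lfloor k^2/600\rfloor$ and $n=ksj$. Fix $8s$ types, each of probability $p=1/((k+9)s)$. With probability at least $1-2^{-s}$, some $s$ of these types together account for at least $n/k$ voters.*

*Proof.* We have $j-np=9j/(k+9)$ and $np(1-p)\ge jk^2/(k+9)^2$. By (F1), each fixed type is drawn at least $j$ times with probability at least $Q(9\sqrt j/k)\ge Q(0.4)>1/3$. The expected number of such types thus exceeds $8s/3$. By (F2), there are fewer than $s$ of them with probability at most
$$\exp\big(-2(5s/3)^2/(8s)\big)=e^{-25s/36}\le2^{-s}.$$
Any $s$ such types account for at least $sj=n/k$ voters. ∎

**Theorem 1.** *Let $k\ge25$, $m\ge3(k+9)$ and $s=\lfloor\log m/\log(3(k+9))\rfloor$. There is a Lottery instance with $\Theta(k^3\log m/\log k)$ voters in which every committee satisfies JR with probability at most $2^{-s}\le1/2$.*

*Proof.* Take $n$ as in Lemma 2, and take $(k+9)s$ equally likely types. For each set of $s$ types, create a candidate approved by exactly those types. This uses $\binom{(k+9)s}{s}\le(e(k+9))^s\le m$ candidates.

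A committee represents at most $ks$ types, so we can fix $8s$ types that it does not represent. By Lemma 2, with probability at least $1-2^{-s}$, some $s$ of them account for at least $n/k$ voters. These voters share a candidate, so JR fails. ∎

*Example:* For $s=2$, the types are the vertices of a complete graph on $2k+18$ vertices and the candidates are its edges. Any $k$ edges miss at least 18 vertices. With probability at least $3/4$, the two most frequently drawn missed vertices form a violating group.

A simpler instance gives the dependence on $\delta$.

**Theorem 2.** *Let $m>k\ge3$, and let $n$ be a multiple of $k$. There is a Lottery instance with $n$ voters in which every committee violates JR with probability at least $Q(\sqrt{n/k^3})$.*

*Proof.* Each voter approves one of $k+1$ fixed candidates, chosen uniformly. Every committee omits one of these candidates, and it violates JR if that candidate receives at least $n/k$ approvals. Apply (F1) with $p=1/(k+1)$ and $j=n/k$. ∎

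A Thiele rule applied to the expected profile maximizes $\sum_i\mathbb E\,u(|A_i\cap W|)$ for a scoring function $u$. We assume $u(0)=0$, $u(1)=1$ and $u(x)\le x$. This covers Approval Voting, Chamberlin–Courant and PAV, the last having $u(x)=1+\frac12+\dots+\frac1x$.

**Theorem 3.** *Let $k\ge25$ and $m\ge2k$. There is a Lottery instance with $\Theta(k^3\log m)$ voters in which all these rules have the same unique winning committee, and this committee satisfies JR with probability at most $m^{-\Omega(1)}$.*

*Proof.* Let $s=\lfloor\log_{22}(m-k)\rfloor=\Theta(\log m)$, and take $n$ as in Lemma 2. There are $k$ large types, each of probability $(k+1)/(k(k+9))$ and each approving only its own private candidate. There are also $8s$ small types, each of probability $1/((k+9)s)$. For each set of $s$ small types, create a candidate approved by exactly those types. There are at most $(8e)^s\le m-k$ such candidates, each approved with probability $1/(k+9)$.

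A committee's expected score is at most its expected total number of approvals. The $k$ private candidates uniquely maximize the latter quantity, and for them the two quantities are equal. They therefore form the unique winning committee. It represents no small type, so by Lemma 2 it satisfies JR with probability at most $2^{-s}$. ∎

## 5 Packings of Small Width

The committee in Theorem 3 leaves its unrepresented voters in a region where many candidates fit. To do better, we need to move the unrepresented region to a place where the fitting candidates fluctuate little. This section shows how to do so for an abstract family of sets.

Fix an integer $r\le m$ and reals $h\ge1$ and $a\ge r^3\log m$. Let $\Omega'\subseteq\Omega$, and let $\mathcal F$ be a family of at most $m$ subsets of $\Omega'$ such that
$$\mu(\Omega')\le(r+h)a,\qquad \mu(F)\ge(1-r^{-3})a\quad\text{for all }F\in\mathcal F.\tag{1}$$
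Two sets are *compatible* if their intersection has mass at most $r^{-3}a$. A *packing* is a collection of pairwise compatible members of $\mathcal F$. A set $F\in\mathcal F$ *fits* a packing $P$ if it is compatible with every member of $P$. If some set fits $P$, the *width* of $P$ is
$$\operatorname{wd}(P)=\mathbb E\max\{Z(F): F\text{ fits }P\}\ \ge 0.$$

**Lemma 3.** *Suppose that $r$ exceeds an absolute constant and that a packing of $r$ sets is given. In polynomial time one can sample a packing $P$ of $r-1$ sets such that some set always fits $P$, and*
$$\mathbb E\operatorname{wd}(P)\le30\sqrt{\frac{ha\log m}{\log r}}.$$

The idea is to keep replacing sets by sets that have a large deviation in a fresh profile. There is little free space, so the new sets consist of nearly the same ballots as the old ones and inherit their deviations. If all widths were large, some set would accumulate large deviations over $\Theta(\log r)$ rounds. A family of only $m$ sets cannot achieve this.

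*Proof.* All functions in this proof are defined on $\Omega'$. Put
$$b=3ha,\qquad\beta=\sqrt{b\log m},\qquad T=\lfloor\tfrac1{10}\log_2r\rfloor,\qquad\kappa=\lceil\sqrt r\rceil .$$
The *load* $x$ of a packing is the sum of its indicator functions. If the packing has at most $r$ sets, then $\mu(x(x-1))\le a/r$. Since $x\le1+x(x-1)$,
$$\mu(x1_U)\le\mu(U)+b\quad\text{for every }U\subseteq\Omega'.\tag{2}$$
If it has $r-1$ or $r$ sets, then (1) and the identity $(x-1)^2=x(x-1)-x+1$ give
$$\mu((x-1)^2)\le a/r-(r-1)(1-r^{-3})a+(r+h)a\le b.\tag{3}$$

**The process.** Place the given sets in $r$ seats, all initially *active*. Each of $T$ rounds visits the active seats in order. A visit is called a *step*, and step $j$ proceeds as follows.

1. Let $P_j$ be the packing in the other $r-1$ seats, active or not.
2. Draw a fresh profile, with deviation functional $Z_j$.
3. Put into the visited seat a set $F_j$ that maximizes $Z_j(F)$ among the sets fitting $P_j$. The seat's previous set fits, so $F_j$ exists.

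At the end of a round, each of its steps receives an independent uniform sign $\varepsilon_j\in\{-1,1\}$. Seats with sign $-1$ become permanently inactive and keep their sets. Let $I_t$ be the set of steps in round $t$, so that $\mathbb E|I_t|=r/2^{t-1}$. Define
$$s_t=\frac{2^{t-1}}r\,\mathbb E\sum_{j\in I_t}\operatorname{wd}(P_j)=\frac{2^{t-1}}r\,\mathbb E\sum_{j\in I_t}Z_j(F_j).$$
We will show that $\sum_ts_t\le5\sqrt T\beta$.

**The accumulated deviation.** Let $H_j$ be the part of $\Omega'$ not covered by $P_j$. By (3), $\mu(H_j)\le b$. Let $U_j$ consist of the ballots of $H_j$ that lie in fewer than $\kappa$ of the earlier sets $U_{j'}$. Each ballot thus lies in at most $\kappa$ of the sets $U_j$. Summing over the steps of the first $t$ rounds, define
$$Y_t(f)=\sum_j\varepsilon_jZ_j(f1_{U_j}),\qquad S_t(f)=\sum_j\mu(f1_{U_j}).$$
The process is unchanged if each sign is drawn just before its step and used only at the end of the round. Then $\varepsilon_j$ and $U_j$ are known before the $j$th profile is drawn. Applying Lemma 1(a) conditionally at each step gives
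$$\mathbb E\exp\big(\lambda Y_t(f)-\lambda^2S_t(f^2)\big)\le1\quad\text{for each fixed }f\text{ with }|\lambda f|\le1.\tag{4}$$

Let $\varphi_t$ be the load of the seats still active after round $t$, with $\varphi_0$ the initial load. Put $\psi_t=\sum_{j\in I_t}1_{F_j}$ and $\xi_t=\varphi_{t-1}-\psi_t$. The function $\xi_t$ is the difference between the loads of all $r$ seats before and after round $t$. It therefore belongs to a fixed family of at most $m^{2r}$ functions. Moreover $|\xi_t|\le r$, and $\mu(\xi_t^2)\le4b$ by (3).

**Two error terms.** Take $\lambda=r^{1/4}\sqrt{\log m/b}$, so that $\lambda r\le1$. The argument of Lemma 1(b), applied to (4), yields
$$\mathbb E\,Y_{t-1}(\xi_t)\le\frac{2r\log m}\lambda+4\lambda\kappa b\le10r^{3/4}\beta.\tag{5}$$

Next, let $\Gamma$ be the set of ballots that lie in $\kappa$ sets $U_j$ by the end of the process. Then $\mu(\Gamma)\le Trb/\kappa\le T\sqrt r\,b$ and $H_j\setminus U_j\subseteq\Gamma$. Compatibility gives $\sum_{j\in I_t}\mu(F_j\setminus H_j)\le b$. Hence, by (2),
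$$\sum_{j\in I_t}\mu(F_j\setminus U_j)\le b+\mu(\psi_t1_\Gamma)\le2T\sqrt r\,b.$$
Applying Lemma 1(b) conditionally at each step, to the sets $F\setminus U_j$ with $F\in\mathcal F$, we obtain
$$\mathbb E\sum_{j\in I_t}Z_j(F_j\setminus U_j)\le\frac{r\log m}\lambda+2\lambda T\sqrt r\,b\le3Tr^{3/4}\beta.\tag{6}$$

**Growth over the rounds.** Put $y_t=(2^t/r)\,\mathbb EY_t(\varphi_t)$ and $v_t=(2^t/r)\,\mathbb ES_t(\varphi_t)$, so that $y_0=v_0=0$. We have $\varphi_t=\sum_{j\in I_t}\frac{1+\varepsilon_j}21_{F_j}$. The signs of round $t$ are independent of the earlier signs and of all profiles up to round $t$. Averaging over these signs gives
$$y_t=\frac{2^{t-1}}r\,\mathbb E\Big[Y_{t-1}(\psi_t)+\sum_{j\in I_t}Z_j(F_j\cap U_j)\Big].$$
By (5) and (6), $y_t\ge y_{t-1}+s_t-13T2^{t-1}r^{-1/4}\beta$. As $2^T\le r^{1/10}$ and $r$ is large,
$$y_T\ge\sum_{t=1}^Ts_t-\beta.\tag{7}$$
Similarly,
$$v_t=v_{t-1}+\frac{2^{t-1}}r\,\mathbb E\Big[-S_{t-1}(\xi_t)+\sum_{j\in I_t}\mu(\psi_t1_{U_j})\Big].$$
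Since $\xi_t$ is integer-valued, $|S_{t-1}(\xi_t)|\le\kappa\mu(\xi_t^2)\le4\kappa b$. Each term of the last sum is at most $2b$ by (2). Thus $v_t\le v_{t-1}+3b$, and $v_T\le3Tb$.

**Comparison with the size of the family.** The expected number of finally active seats is $r/2^T$. Giving each such seat weight $2^T/r$ therefore defines a probability distribution over pairs consisting of a run and a finally active set. The sets in different seats are distinct, because no member of $\mathcal F$ is compatible with itself. Jensen's inequality for this distribution and (4) give, for $0<\lambda'\le1$,
$$\lambda'y_T-\lambda'^2v_T\le\log\Big(\frac{2^T}r\sum_{F\in\mathcal F}\mathbb E\,e^{\lambda'Y_T(F)-\lambda'^2S_T(F)}\Big)\le\log m.$$
Taking $\lambda'=\sqrt{\log m/(Tb)}$ gives $y_T\le4\sqrt T\beta$. By (7), $\sum_ts_t\le5\sqrt T\beta$.

To sample $P$, choose a round $t$ and a seat uniformly at random. Run the process with this seat's first $t-1$ signs fixed to $+1$, and output $P_j$ at its visit in round $t$. The expected width is $\frac1T\sum_ts_t\le5\beta/\sqrt T$. Since $T\ge(\log r)/10$ for large $r$, the lemma follows. ∎

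## 6 Results for JR, PJR and EJR

We prove the upper bound for EJR+, which implies it for the other three axioms. Throughout this section,
$$n\ge c_0k^3\frac{\log m}{\log k},\qquad\theta=\frac n{k+1/4},\qquad d=\frac1{5k},$$
where $c_0$ is a sufficiently large absolute constant. Call $G\subseteq C$ *$\ell$-safe* if $\mathbb EM_\ell(G)\le\ell\theta$. Supersets of $\ell$-safe sets are $\ell$-safe. Our goal is a set of at most $k$ candidates that is safe at every level.

To count the candidates used, define
$$\Phi_\ell(G)=\frac1{\ell\theta}\sum_{A\in\Omega}\mu(\{A\})\min(|A\cap G|,\ell)\quad(\ell\ge1),\qquad\Phi_0\equiv k+\tfrac14.$$
These functions are monotone and submodular, and $\Phi_\ell\le\Phi_{\ell-1}$. For $c\notin G$, write $g_\ell(c,G)=\Phi_\ell(G\cup\{c\})-\Phi_\ell(G)$. Then $g_0=0$, and for $\ell\ge1$,
$$g_\ell(c,G)=\frac{\mu(E_\ell(c,G))}{\ell\theta},\qquad g_{\ell-1}(c,G)\le2g_\ell(c,G).$$

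The next two lemmas treat one level. They assume that $k\ge k_0$ for a sufficiently large absolute constant $k_0$, and they use
$$L=\lceil\log k\rceil,\qquad D=\frac Lk,\qquad\alpha=\frac1{4L},\qquad\gamma=\frac1{\lceil k^{0.9}\rceil},\qquad r=\lfloor k^{0.01}\rfloor .$$
Fix a level $\ell\le L$ and a set $B\subseteq C$ with $g_\ell(c,B)<1-d$ for all $c\notin B$. For $G\supseteq B$, with $K=|G\setminus B|$, define the *deficit*, *waste* and *slack* by
$$\begin{aligned}
\operatorname{def}(G)&=K-(\Phi_\ell(G)-\Phi_\ell(B))\ \ge dK,\\
w(G)&=\Phi_{\ell-1}(G)-\Phi_\ell(G)\ \ge0,\\
\sigma(G)&=\Phi_{\ell-1}(G)-\Phi_\ell(B)-(1-d)K+\alpha .
\end{aligned}$$
They are related by
$$\sigma(G)=w(G)-\operatorname{def}(G)+dK+\alpha.\tag{8}$$
Call $G$ *affordable* if $\sigma(G)\ge0$. Call $c\notin G$ *critical for $G$* if $g_\ell(c,G)\ge1-D$.

We first reduce the task to a packing problem with little free space.

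**Lemma 4.** *In polynomial time one can find either an affordable set with no critical candidate, or a set $G\supseteq B$ and a number $\eta\in[d/2,D]$ such that*

1. *$\sigma(G)>r$ and $w(G)\le r+24k\eta$;*
2. *$g_\ell(c,G)+\gamma g_{\ell-1}(c,G)\le1-\eta$ for all $c\notin G$.*

*Proof.* Starting from $B$, run local search on
$$J(G)=-\operatorname{def}(G)+2\gamma\Phi_{\ell-1}(G)-\gamma(\sigma(G)-r-1)^+.$$
The following moves are tried:

- delete a member of $G\setminus B$;
- swap a member of $G\setminus B$ for a candidate outside $G$;
- add one critical candidate;
- add $\Lambda=\lfloor\alpha/(2D)\rfloor$ candidates in succession, each time taking the critical candidate of least index.

A move is made if it raises $J$ by more than $k^{-2}$. If we meet an affordable set with no critical candidate, including while trying a move, we return it. Since $J\le2\gamma(k+1)$ and $J(B)\ge-\gamma(k+1)$, the search takes polynomial time.

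Suppose it ends at a set $G$ without such a return. We establish the required properties in five steps.

*The deficit is small.* We have $\Phi_{\ell-1}(G)-\Phi_{\ell-1}(B)\le2K$ and $\sigma(B)-\sigma(G)\le K$. Hence $J(G)\ge J(B)$ implies $\operatorname{def}(G)\le5\gamma K$. As $K\le\operatorname{def}(G)+k+1/4$, it follows that $K\le2k$.

*The waste is small.* If $\sigma(G)>r+2$, then $G$ is affordable and so has a critical candidate. Adding it raises $J$ by at least $\gamma(1-d)-D>k^{-2}$, a contradiction. Thus $\sigma(G)\le r+2$, and (8) gives
$$w(G)\le r+2+\operatorname{def}(G)=O(k^{0.1}).\tag{9}$$

*The set $G\setminus B$ is large.* Suppose that $\operatorname{def}(G)\le\alpha/2$. Adding up to $\Lambda$ critical candidates keeps the deficit at most $\alpha$. By (8), all sets along the way are affordable, so the fourth move can be completed. It raises $\Phi_{\ell-1}$ by at least $\Lambda(1-D)-w(G)\ge\Lambda/2$, because $\Lambda=\Theta(k/L^2)$. The slack rises by no more than $\Phi_{\ell-1}$ does. Hence $J$ rises by at least $\Lambda(\gamma/2-D)>k^{-2}$, a contradiction. So $\operatorname{def}(G)>\alpha/2$, and $K\ge\alpha/(10\gamma)$.

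*Some member is cheap to delete.* Put $\eta=\operatorname{def}(G)/(2K)\ge d/2$. For a member of $G\setminus B$, let $x$ and $x'$ be the decreases in $\Phi_\ell$ and $\Phi_{\ell-1}$ caused by deleting it. By submodularity, the values $x$ sum to at most $K-\operatorname{def}(G)$.

The values $x'$ sum to at most $\ell w(G)$. This is trivial for $\ell=1$. For $\ell\ge2$, only ballots with $u=|A\cap G|\le\ell-1$ matter. Per unit of $\mu/\theta$, such a ballot contributes at most $u/(\ell-1)$ to the sum and exactly $u/(\ell(\ell-1))$ to $w(G)$.

Now $2\gamma\ell w(G)/K=O(L^2k^{-1.7})\le d/4$. By averaging, some member $c^-$ has
$$x+2\gamma x'\le1-2\eta+d/4\le1-3\eta/2.$$

*Deleting or swapping $c^-$ does not help.* If $\sigma(G)\le r$, deleting $c^-$ leaves the last term of $J$ at zero and raises $J$ by $1-x-2\gamma x'>k^{-2}$. Hence $\sigma(G)>r$.

For fixed $K$, the objective $J$ equals $\Phi_\ell$ plus a function of $\Phi_{\ell-1}$ whose slopes lie in $[\gamma,2\gamma]$. By submodularity, swapping $c^-$ for $c\notin G$ therefore changes $J$ by at least
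$$g_\ell(c,G)+\gamma g_{\ell-1}(c,G)-x-2\gamma x'.$$
This change is at most $k^{-2}\le\eta/2$, which proves property 2. Since $G$ is affordable, it has a critical candidate, so $\eta\le D$. Finally, (9) and $k\eta\ge1/10$ give $w(G)\le r+2+4k\eta\le r+24k\eta$. ∎

**Lemma 5.** *An affordable $\ell$-safe superset of $B$ exists. A randomized polynomial-time algorithm finds one with probability at least $1-2^{-n}/k$.*

*Proof.* Put $a=\ell\theta$ and $\rho=2/c_0$. The assumption on $n$ gives
$$\log m/\log k\le\rho a/k^2.\tag{10}$$

*Non-critical candidates.* For any $G'\supseteq B$, each set $E_\ell(c,G')$ has mass at most $a$. Let $R$ be the maximum of $0$ and the values $Z(E_\ell(c,G'))-Da/2$ for $c\notin G'$. Apply Lemma 1(b) to these sets and the empty set, with $\lambda=D/2$. This gives
$$\mathbb ER\le2\log(m+1)/D\le4\rho a/k.$$
If $c$ is not critical for $G'$, at most $(1-D/2)a+R$ voters have ballots in $E_\ell(c,G')$. In particular, a set with no critical candidate is $\ell$-safe. We may therefore assume that Lemma 4 returns a pair $G,\eta$.

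*The packing problem.* Let $\Omega'=\{A\in\Omega:|A\cap G|=\ell-1\}$ and $h=24k\eta\ge1$. The ballots in $\Omega'$ contribute $\mu(\Omega')/a$ to $w(G)$, and all other contributions are nonnegative. Hence $\mu(\Omega')\le(r+h)a$.

For each $c$ critical for $G$, put
$$F_c=E_\ell(c,G)\cap\Omega'=E_\ell(c,G)\setminus E_{\ell-1}(c,G).$$
Property 2 gives $g_{\ell-1}(c,G)\le D/\gamma$, so
$$\mu(F_c)\ge(1-D-D/\gamma)a\ge(1-r^{-3})a.$$
Thus the family $\mathcal F$ of these sets satisfies (1). Also $r\le m$, and $a\ge r^3\log m$ by (10).

Let $G'$ be obtained from $G$ by adding at most $r$ candidates that are critical for $G$. Then $G'$ is affordable, since each addition lowers $\sigma$ by less than one. Any $c$ critical for $G'$ is also critical for $G$. Moreover, for $c'\in G'\setminus G$,
$$F_c\cap F_{c'}\subseteq E_\ell(c,G)\setminus E_\ell(c,G').$$
The right-hand side has mass at most $Da\le r^{-3}a$, so $F_c$ and $F_{c'}$ are compatible.

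Now add critical candidates to $G$ one at a time, up to $r$ of them. If none remains at some point, we have an affordable safe set and are done. Otherwise, their sets form a packing of size $r$, and Lemma 3 applies.

Put $\omega=\sqrt{ha\log m/\log r}\ge\sqrt a\ge1$. By Markov's inequality, a sampled packing has width at most $60\omega$ with probability at least $1/2$. Since $|Z(F)|\le n$, polynomially many profiles suffice to estimate a width to within $1$ with exponentially small error probability. Sample polynomially many packings and keep the one with the smallest estimate. With probability at least $1-2^{-n}/k$, this packing $P$ has $\operatorname{wd}(P)\le62\omega$.

*Safety.* Form $G'$ by adding to $G$ one candidate corresponding to each set of $P$. Then $G'$ is affordable. Let $c$ be critical for $G'$. We have seen that $F_c$ fits $P$, and property 2 gives $\mu(E_\ell(c,G'))\le(1-\eta)a$.

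Put $f_c=1_{E_\ell(c,G')}-1_{F_c}$. Both sets have mass at least $(1-r^{-3})a$ and lie inside $E_\ell(c,G)$, which has mass at most $a$. Hence $\mu(f_c^2)\le2r^{-3}a$. Combining the critical and non-critical candidates, and using $\eta\le D$, we get
$$M_\ell(G')\le(1-\eta/2)a+R+\Big(\max_{F\text{ fits }P}Z(F)\Big)^++\Big(\max_cZ(f_c)\Big)^+,$$
where the last term is zero if no candidate is critical.

Fix any $F_0$ that fits $P$. The third term has expectation at most $\operatorname{wd}(P)+\mathbb E|Z(F_0)|\le62\omega+\sqrt a$. By Lemma 1(b) with $\lambda=\sqrt{r^3\log m/a}$, the fourth has expectation at most $4\sqrt{r^{-3}a\log m}\le4\omega$. Therefore
$$\mathbb EM_\ell(G')\le(1-\eta/2)a+4\rho a/k+67\omega .$$
Finally, $1/k\le10\eta$ and $\log r\ge(\log k)/200$. So $4\rho a/k\le40\rho\eta a$, and (10) gives
$$\omega^2\le24k\eta a\cdot\frac{200\rho a}{k^2}\le48000\,\rho\,\eta^2a^2.$$
For sufficiently large $c_0$, the two error terms sum to at most $\eta a/2$. Thus $G'$ is $\ell$-safe. ∎

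**Theorem 4.** *There is an absolute constant $c_0$ such that every Lottery instance with $m>k\ge2$ and $n\ge c_0k^3\log m/\log k$ has a committee that satisfies EJR+ with probability at least $1-2e^{-n/(40k^3)}$. A randomized polynomial-time algorithm finds such a committee with probability at least $1-2^{-n}$.*

*Proof.* Start with $G_{k+1}=\emptyset$, and treat the levels $\ell=k,\dots,1$ in turn. First extend $G_{\ell+1}$ by repeatedly adding a candidate whose current gain $g_\ell$ is at least $1-d$, until none remains. Call the result $B_\ell$. If $k\ge k_0$ and $\ell\le L$, obtain $G_\ell$ from Lemma 5 with $B=B_\ell$. Otherwise put $G_\ell=B_\ell$. All calls to Lemma 5 succeed with probability at least $1-2^{-n}$, and we assume that they do.

Each $G_\ell$ is $\ell$-safe. When Lemma 5 is not used, Lemma 1(b) with $\lambda=d/2$ gives
$$\mathbb EM_\ell(B_\ell)\le(1-d/2)\ell\theta+2(\log m)/d.$$
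This is at most $\ell\theta$ provided $d^2\ell\theta\ge4\log m$. We have $d^2\ell\theta\ge c_0\ell\log m/(50\log k)$, and either $\ell>\log k$ or $k<k_0$. So the condition holds for sufficiently large $c_0$.

Next we count the candidates. By the choice of $B_\ell$, together with affordability or the inequality $\Phi_{\ell-1}\ge\Phi_\ell$,
$$\Phi_{\ell-1}(G_\ell)\ge\Phi_\ell(G_{\ell+1})+(1-d)|G_\ell\setminus G_{\ell+1}|-\alpha_\ell .$$
Here $\alpha_\ell=\alpha$ if Lemma 5 is used, and $\alpha_\ell=0$ otherwise. Summing over $\ell$ gives $k+1/4\ge(1-d)|G_1|-1/4$. Since $(1-d)(k+1)>k+1/2$, we conclude that $|G_1|\le k$.

Extend $G_1$ arbitrarily to a committee $W$, which is then safe at every level. The variable $M_\ell(W)$ satisfies the assumptions of (F3), with $M^{(i)}$ obtained by omitting voter $i$. Indeed, an omission lowers it by at most one, and can do so only if the voter is counted for a fixed maximizing candidate. Taking $t=\ell\theta/(4k)$, so that $\ell\theta+t=\ell n/k$, gives
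$$\Pr[M_\ell(W)\ge\ell n/k]\le\exp\Big(-\frac{t^2}{2\ell\theta+2t/3}\Big)\le e^{-\ell n/(40k^3)}.$$
As $n\ge40k^3$, these probabilities sum to at most $2e^{-n/(40k^3)}$. ∎

**Corollary 1.** *For $m>k\ge25$, $0<\delta\le1/4$ and each $X\in\{\mathrm{JR},\mathrm{PJR},\mathrm{EJR},\mathrm{EJR+}\}$,*
$$N_X(k,m,\delta)=\Theta\Big(k^3\Big(\frac{\log m}{\log k}+\log\frac1\delta\Big)\Big),$$
*with absolute implied constants.*

*Proof.* The upper bound follows from Theorem 4. For the lower bound it suffices to consider JR.

Define $z$ by $Q(z)=\delta$, so that $z>0.6$ and $z^2=\Theta(\log(1/\delta))$. Theorem 2 with $n=k\lfloor k^2z^2/2\rfloor$ gives $N_{\mathrm{JR}}=\Omega(k^3\log(1/\delta))$. If $m<3(k+9)$, then $\log m/\log k=O(1)$ and we are done. Otherwise, Theorem 1 also gives $N_{\mathrm{JR}}=\Omega(k^3\log m/\log k)$. ∎

Since an optimal probability is at most one, Theorem 4 also addresses the approximation question of [1] for large electorates.

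**Corollary 2.** *On Lottery instances with $n\ge c_0k^3\log m/\log k$, the problems MaxJR, MaxPJR and MaxEJR admit a randomized polynomial-time $(1-2e^{-n/(40k^3)})$-approximation.*

## 7 Conclusion

We have determined, up to absolute constants, how many voters make proportional representation likely in the Lottery model. The order of the threshold is the same for JR, PJR, EJR and EJR+. For constant failure probability, maximizing an expected Thiele score misses it by a factor of order at least $\log k$. The constants in our upper bound are large, so this separation is asymptotic.

Several questions remain. Our algorithm is randomized, and we do not know a deterministic polynomial-time rule with the same guarantee. It would also be interesting to find the best relaxation of the quota $n/k$ that can be met with high probability below the threshold. Finally, we leave open whether the saving of $\log k$ extends to axioms such as core stability, where a group deviates to a set of candidates.
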